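# Exact Recovery of Fixed-Shape Expressions by Monte Carlo Tree Search: A Phase Transition at the Unit Interval

Claude

*Autonomous unpublished manuscript*

## Abstract

Symbolic regression methods are judged by whether they recover the expression that generated the data. Monte Carlo Tree Search (MCTS) with mutation and crossover does well by this measure, but it depends on the input domain in an unexplained way: the benchmark Nguyen-12 is unsolved on $[0,1]$ and is sometimes recovered on $[0,10]$. We analyze the whole search on the least-squares reward, for fixed-shape expressions of $d$ symbols, position-preserving operators and dense noiseless data.

For analytic grammars that are contracting, separated and of bounded distortion, every target is recovered in polynomial expected time. For polynomials with coefficients in a fixed finite set of integers, sampled on $[0,R]$ with $0.1\le R\le10$, the time is polynomial for every fixed $R\ne1$. At $R=1$, under every selection rule, a random target needs $e^{\Omega(d)}$ iterations with worst-case rounding errors and $e^{\Omega(\sqrt d)}$ with random ones. These lower bounds assume at most $c\sqrt d$ bits of precision, queues of size at most $e^{c\sqrt d}$, a constant exploration rate, and a jump rate that decays geometrically with depth. With worst-case errors, the critical window around $R=1$ has width $d^{-1/2}$, and discarding half of the data can speed up recovery exponentially.

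## 1 Introduction

Symbolic regression (SR) searches for a formula that explains a data set. The problem is NP-hard [1], so practical methods propose expressions and follow a reward computed from the fitting error. Their usual measure of success is **exact recovery** of the formula behind the data.

Huang et al. [2] obtain strong recovery rates by extending **Monte Carlo Tree Search** (MCTS) in two ways. Children are selected by an extreme-bandit rule. Each node also keeps a queue of its $N$ best expressions, to which **state jumps** (mutation and crossover) are applied. Their ablation attributes most of the gain to the jumps. Their theory concerns a single bandit with prescribed reward tails, and covers neither the tree nor the jumps.

One of their stated limitations suggests what a theory should explain. The polynomial Nguyen-12, $x_1^4-x_1^3+x_2^2/2-x_2$, remains unsolved with inputs in $[0,1]$. With inputs in $[0,10]$, it is recovered in 22% of runs. Mundhenk et al. [3], who introduced the wider domain, left the reason for the original failure as an open question.

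We show that such a dependence on the domain can be a phase transition. All our results concern fixed-shape expressions and noiseless data. Our **contributions** are:

- Polynomial-time exact recovery, from dense data, for contracting, separated analytic grammars of bounded distortion. These include families that mix radicals, fractions, logarithms and exponentials (Theorem 1).
- A phase diagram for polynomials with bounded integer coefficients, densely sampled on $[0,R]$. Recovery is polynomial on both sides of $R=1$ and exponential at $R=1$ (Theorems 2 and 3). The exponential bound assumes worst-case errors at finite precision and queues that are not too large. It holds for every selection rule in the scheme of Section 2.3.
- A stretched-exponential lower bound, also under worst-case errors, for single-queue search that assembles a sum from a large separated library of analytic terms (Theorem 4).

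### 1.1 Related Work

**Guarantees for Tree Search.** Extreme-bandit bounds [2, 4, 5] assume a reward law for each arm. Optimistic tree search [6] assumes smoothness and bounds the number of near-optimal cells through a dimension parameter. We derive what we need from the grammar and the data.

**Runtime of Genetic Programming.** Runtime analyses mostly treat structural problems, Boolean functions and linear identification problems; see [7]. For real functions, evolvability [8] and geometric semantic operators [9] give approximation guarantees using real-valued steps. Jiang and Xue [10] bound a search space under an idealized search order. Brandenberger et al. [11] prove query bounds for abstract operators. We know of no earlier exact-recovery bound for nested nonlinear formulas under random syntactic mutation, and no earlier proof of a transition in the input domain. Our upper bounds use the standard fitness-level argument. That elitism can cause exponential slowdowns is known from Doerr and Lengler [12].

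**Small Polynomials and Isolated Solutions.** Borwein, Erdélyi and Kós [13] showed that the smallest nonzero polynomial of degree at most $d$ with coefficients in $\{-1,0,1\}$ has size $e^{-\Theta(\sqrt d)}$ on $[0,1]$. Our Lemma 2 is a form of their lower estimate, and Lemma 4 is a pigeonhole argument of the kind used in that literature. Related estimates drive trace reconstruction [14]. Isolated near-solutions also obstruct algorithms for number partitioning [15]. Our worst-case errors play the role of the tolerance in statistical queries [16].

## 2 Background

### 2.1 Symbolic Regression

Let $A$ be an alphabet of $K\ge2$ letters. Each letter $a$ is an expression $g_a(x,u)$ with an input $x$ and one open slot $u$. For $d\ge2$ and a fixed constant $u_0$, a word $z=z_0\cdots z_{d-1}$ defines

$$f_z(x)=g_{z_0}\bigl(x,\,g_{z_1}(x,\dots g_{z_{d-1}}(x,u_0)\dots)\bigr).$$

The **polynomial grammar** has $A\subset\mathbb Z$, $g_a(x,u)=a+xu$ and $u_0=0$. It gives $f_z(x)=\sum_k z_kx^k$.

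The data are points $x_1,\dots,x_n$ in an interval $I$, labeled by $f_y$ for an unknown word $y\in A^d$. The **mesh** is the largest distance from a point of $I$ to its nearest data point. Let $\|\cdot\|$ be the root mean square over the data, and let $\sigma$ be the standard deviation of the labels. The loss and the reward are

$$L(z)=\|f_z-f_y\|,\qquad r(z)=\frac{\sigma}{\sigma+L(z)},$$

with $0/0=1$. This is the reward $1/(1+\mathrm{NRMSE})$ of [2].

### 2.2 Markov Decision Process

With the slot as the last argument, a pre-order traversal reads the letters from left to right. States are therefore prefixes, an action appends a letter, and only complete words receive a reward. We write $|v|$ for the length of a prefix and $z[i,j)$ for a segment.

### 2.3 Monte Carlo Tree Search

The search stores a tree of prefixes, initially just the root. The queue $\mathcal Q(v)$ holds the $N$ distinct evaluated words of smallest computed loss that extend $v$, with ties broken lexicographically. It holds all of them if there are fewer than $N$. This is the invariant for which bidirectional propagation is designed in [2]. There are two state jumps at $v$.

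- **Mutation** takes $u\in\mathcal Q(v)$ and a segment $[i,j)$ with $i\ge|v|$, and redraws that segment uniformly. Node replacement and subtree replacement are the cases $j=i+1$ and $j=d$.
- **Crossover** takes $u,u'\in\mathcal Q(v)$ and a cut $i$, and returns $u[0,i)\,u'[i,d)$.

**Algorithm 1 (one iteration).** The parameters are $p,\epsilon\in(0,1]$ and $\zeta\in(0,1)$.

1. Start with $v$ at the root.
2. While $v$ has $K$ stored children:
   - With probability $p\zeta^{|v|}$, apply a state jump at $v$ and evaluate the offspring.
   - With probability $\epsilon$, move to a uniformly random child. Otherwise move to the child named by the selection rule.
3. If $v$ is incomplete, store one new child, move to it, and draw the remaining letters uniformly.
4. Evaluate the resulting word.

This is the scheme of [2] with operators that preserve positions. Let $T$ be the first iteration in which $y$ is evaluated.

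**Precision.** Each word has a computed loss $\hat L$ and a displayed reward $\hat r$. For a precision $b\ge3$, the errors are *admissible* if

$$|\hat L(z)-L(z)|\le2^{-b}L(z),\qquad|\hat r(z)-r(z)|\le2^{-b}.$$

As in floating point, small losses keep their relative accuracy, while rewards close to $1$ become indistinguishable. Exact arithmetic is admissible. By *random errors* we mean errors drawn independently and uniformly from these ranges, once per word.

**Controllers.** A *controller* makes every choice that Algorithm 1 leaves open: the selection rule, the new child, the type of jump, the parents, the segment and the cut. It may use unlimited computation and randomness. It sees the history of the search, the displayed rewards, and the queues as unordered sets. It does not see the labels. The extreme-bandit rule of [2] is one possible selection rule.

A controller is *standard* if each of its root jumps is, with probability $p_m>0$, a mutation with a uniform parent and a uniform segment. Its other choices are arbitrary.

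## 3 Recovery Guarantees

### 3.1 Contracting Grammars

Let $U\ni u_0$ be a nondegenerate compact interval. Suppose that each $g_a$ is real-analytic near $I\times U$ and maps $I\times U$ into $U$. We assume:

- **(A1) Contraction.** $|\partial_ug_a|\le\lambda<1$ on $I\times U$.
- **(A2) Bounded distortion.** $|\partial_u^2g_a|\le C_0|\partial_ug_a|$ on $I\times U$. At some $x_*\in I$, no $\partial_ug_a(x_*,\cdot)$ has a zero in $U$.
- **(A3) Separation.** For some $c_0>0$, any two words $z,z'$ of equal length with different first letters satisfy $\sup_I|f_z-f_{z'}|\ge c_0$.

**Theorem 1 (Contracting Grammars).** *Assume (A1)–(A3). There is a constant $C$, depending only on the grammar and $I$, with the following property. If the mesh is at most $d^{-C}$, then for every target, all admissible errors and every standard controller,*

$$\mathbb E[T]\le\frac{N\,(dn)^C}{p\,p_m}.$$

The proof is in Appendix B.1. Assumption (A3) only separates functions as a whole, so their graphs may cross and many words may nearly agree at any one data point. For example, the theorem applies on $[0,R]$, for every $R<1$, to $u_0=2$ and the ten letters

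$$g(x,u)=a+x\,\varphi(u),\qquad a\in\{2,3\},\quad\varphi(u)\in\{u,\ 1/u,\ \sqrt u,\ \ln u,\ e^{-u}\}.\tag{1}$$

### 3.2 Polynomial Grammars

The polynomial grammar is contracting for $|x|<1$ and expanding for $|x|>1$. Both cases turn out to be easy. Throughout this subsection,

$$I=[0,R]\ \text{or}\ [-R,R],\qquad0.1\le R\le10,\qquad\text{mesh}\le\frac{|I|}{4d^2},\qquad n\le d^{10}.\tag{2}$$

Define

$$m=\frac1{|\ln R|},\qquad\Psi=\min\{d,m^2\},\qquad\Phi=m^2\ln\Bigl(1+\frac d{m^2}\Bigr),$$

with $\Psi=\Phi=d$ at $R=1$. Then $\Psi\ln2\le\Phi\le\min\{d,C\Psi\ln d\}$.

**Theorem 2 (Polynomial Grammars Upper Bounds).** *Assume (2). There is $C=C(A)$ such that for every target, all admissible errors and every standard controller,*

$$\mathbb E[T]\le\frac{N\,e^{C\Phi}}{p\,p_m}.$$

The proof is in Appendix B.2. For fixed $R\ne1$ the bound is polynomial in $d$. At $R=1$ it is of the same exponential type as enumeration. The next theorem shows that this cannot be avoided.

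**Theorem 3 (Polynomial Grammars Lower Bounds).** *Assume (2), and let $y$ be uniform on $A^d$. There are $c,C>0$, depending only on $A,\epsilon,\zeta$, such that the following hold whenever*

$$\Psi\ge C\ln^2d,\qquad b\le c\sqrt\Psi,\qquad N\le e^{c\sqrt\Psi}.$$

*(i) There are admissible errors, depending on $y$ but not on the controller, for which every controller has $P(T\le e^{c\Psi})\le e^{-c\Psi}$.*

*(ii) With random errors, every controller has $P(T\le e^{c\sqrt\Psi})\le e^{-c\sqrt\Psi}$.*

The proof is in Appendices C.1 and C.2. At $R=1$, it rests on a gap between two scales. Exponentially many words agree with the target to within $e^{-c\sqrt d}$, yet a short edit changes a word by far more than that. The queues therefore fill with excellent wrong words before the search can tell these words from the target. After that, mutation cannot repair them. Crossover almost conserves their partial sums, and we show that it reaches only a small set of further candidates.

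### 3.3 Sums of Analytic Terms

The same mechanism operates beyond polynomials. Let $\mathcal D$ be a finite library of functions of $\nu$ variables. Assume that they are holomorphic and bounded by $1$ on a fixed complex neighborhood of a box containing the data. Assume also that their pairwise distances in $\|\cdot\|$ are at least $\theta$.

A candidate is a tuple of $k$ terms, and its loss is that of their sum. A *termwise search* starts from at most $N$ fixed candidates and keeps one queue of the $N$ best. Each step evaluates a candidate formed in one of two ways: it takes all its terms from queue members, or it replaces one term of a queue member by an arbitrary function. Its controller sees the queue as a set, and each loss up to an absolute error $2^{-b}$.

**Theorem 4 (Analytic Sums).** *Let the target consist of $k$ independent uniform terms of $\mathcal D$, where $|\mathcal D|\ge2Nk$. There are $c>0$ and $k_0$, depending only on the box and its neighborhood, such that the following holds for $k\ge k_0$ and $b\le ck^{1/(\nu+1)}$. For some admissible errors, every termwise search finds the target's terms, in any order, within $\theta\exp(ck^{1/(\nu+1)})$ steps with probability at most $2^{-k/2}$.*

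The proof is in Appendix C.3. For instance, the fractions $1/(x+2+j/M)$, $1\le j\le M$, have $\theta=1/(16M)$ on $[0,1]$. If $M\ge2Nk$ is polynomial in $k$, recovering a sum of $k$ of them takes $e^{\Omega(\sqrt k)}$ steps.

## 4 Consequences for Benchmarks

**Phase Diagram.** Fix all parameters of the algorithm, and let $d\to\infty$ under (2). For a standard controller, a random target and worst-case admissible errors, Theorems 2 and 3 give:

| Domain | Iterations to recover |
|---|---|
| fixed $R\ne1$ | $d^{O(1/\ln^2R)}$ |
| $R=1\pm d^{-\alpha}$, $0<\alpha<1/2$ | $\exp(d^{2\alpha+o(1)})$ |
| $R=1\pm O(d^{-1/2})$ | $\exp(\Theta(d))$ |

The common benchmark domains $[0,1]$ and $[-1,1]$ are both critical, while $[0,10]$ is not. Nguyen-12 is a single bivariate formula, so these asymptotic results do not apply to it directly. They exhibit the same pattern and supply a mechanism for it.

**Discarding Data.** Suppose that the data on $[0,1]$ have mesh at most $1/(16d^2)$. The points in $[0,1/2]$ then satisfy (2) with $R=1/2$. Deleting the other points takes the search from the last row of the table to the first. This happens although the optimality gap shrinks. The smallest nonzero loss is at least $e^{-O(\sqrt d)}$ on $[0,1]$ by [13] or Lemma 2, and is $O(2^{-d})$ on $[0,1/2]$.

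**Role of State Jumps.** Without jumps, random exploration limits the success probability of an iteration to $(1-\epsilon/2)^{d-1}$ on every domain; see (E2) in Appendix C.2. Polynomial recovery in Algorithm 1 is thus due to the jumps. This agrees with [2], where removing them lowers the recovery rate on the wide Nguyen-12 from 22% to zero.

## 5 Discussion and Limitation

In the models studied here, reward-guided search recovers a formula quickly when its symbols act on geometrically separated scales. It stalls when many symbols act on one scale, because good approximations then trap the queues. The lower bounds concern the search mechanism: with access to the labels, a polynomial can be found by interpolation.

Several limitations remain. First, we do not treat fitted constants, or operators that change the shape of the tree, such as insertion and general subtree crossover. Second, our data sets are much denser than the 20 points of the Nguyen problems. Third, the lower bounds are not proved for exact arithmetic, and with random errors we obtain only $e^{\Omega(\sqrt d)}$ at $R=1$. Finally, outside the critical window the exponents in Theorems 2 and 3(i) differ by up to a factor of order $\ln d$.

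## Appendix A. Analytic Preliminaries

Constants $c,C>0$ may change from line to line. For the polynomial grammar, put $B=2\max_{a\in A}|a|$.

We use four classical facts [17]. Let $J$ be an interval with midpoint $x_J$ and half-length $\ell$, and let $P$ be a polynomial of degree $j$.

- **Markov:** $\sup_J|P'|\le(j^2/\ell)\sup_J|P|$.
- **Bernstein growth:** $|P(z)|\le(1+2|z-x_J|/\ell)^j\sup_J|P|$ for complex $z$.
- **Chebyshev:** if $P$ is monic, then $\sup_J|P|\ge(\ell/2)^j$.
- **Bernstein approximation:** a function holomorphic and bounded by $1$ on a fixed neighborhood of $J$ is within $Ce^{-cj}$, on $J$, of a polynomial of degree at most $j$.

Under (2), Markov's inequality shows that every polynomial $F$ of degree less than $d$ satisfies

$$\frac{\sup_I|F|}{2\sqrt n}\le\|F\|\le\sup_I|F|.\tag{3}$$

The first lemma is a standard inequality of Remez type.

**Lemma 1.** *Let $x_0$ be real, and let $F$ be holomorphic with $|F|\le M$ on the disc $|z-x_0|<11\rho$. Suppose that $|F(z_0)|\ge\mu>0$ for some $z_0$ with $|z_0-x_0|\le\rho$. Then every interval $J\subset[x_0-\rho,x_0+\rho]$ satisfies*

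$$\sup_J|F|\ge\frac\mu2\Bigl(\frac{|J|}{10\rho}\Bigr)^j,\qquad j=\lceil\log_2(8M/\mu)\rceil.$$

*Proof.* Let $P$ be the Taylor polynomial of $F$ at $x_J$ of degree less than $j$. Cauchy's estimates give $|F-P|\le2M(s/10\rho)^j$ at distance $s\le2\rho$ from $x_J$. Bernstein growth then gives

$$\mu\le\Bigl(\frac{5\rho}\ell\Bigr)^j\Bigl(\sup_J|F|+2M\Bigl(\frac\ell{10\rho}\Bigr)^j\Bigr)+2M5^{-j}\le\Bigl(\frac{5\rho}\ell\Bigr)^j\sup_J|F|+4M2^{-j}.$$

The last term is at most $\mu/2$. ∎

**Lemma 2.** *Let $q(z)=\sum_jq_jz^j$ with $|q_0|\ge1$ and $|q_j|\le B$, and let $0<t<1$. With $C=C(B)$:*

*(a) $|q(z_0)|\ge e^{-C/t}$ for some $z_0$ with $|z_0-(1-t)|\le t/22$.*

*(b) Every interval $J$ within distance $t/22$ of $1-t$ satisfies $\sup_J|q|\ge\exp\bigl(-\frac Ct\ln\frac t{|J|}\bigr)$.*

*Proof.* Let $t\le1/4$, and consider the circle $z=\frac14+(\frac34-t)e^{i\phi}$, $|\phi|\le\pi$. Its harmonic measure $\omega$ from $0$ is comparable to $d\phi$, uniformly in $t$. On the circle, $1-|z|\ge c\phi^2$ and $|q(z)|\le B/(1-|z|)$. Hence $\int\ln^+|q|\,d\omega\le C$.

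Subharmonicity gives $\int\ln|q|\,d\omega\ge\ln|q_0|\ge0$, so $\int\ln^-|q|\,d\omega\le C$ as well. The arc $|\phi|\le t/22$ has measure at least $ct$, and therefore contains a point as in (a).

For $t\ge1/4$, part (a) follows from the identity theorem, because these series form a compact family of nonzero holomorphic functions on the unit disc. For (b), apply Lemma 1 with $x_0=1-t$, $\rho=t/22$ and $M=2B/t$. ∎

## Appendix B. Upper Bounds

**Lemma 3.** *Suppose that every $z\ne y$ has $L(z)>0$, and can be changed on one segment of length at most $W$ into a word $z'$ with $L(z')\le L(z)/2$. Put $\Lambda=\ln(\max L/\min_{z\ne y}L(z))$. Then every standard controller satisfies*

$$\mathbb E[T]\le K+\frac{C\,Nd^2K^W(1+\Lambda)}{p\,p_m}.$$

*Proof.* After $K$ iterations, all children of the root are stored. Let $z$ be the best word in the root queue. Each further iteration produces $z'$ with conditional probability at least $pp_m/(Nd^2K^W)$. Since $b\ge3$,

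$$\hat L(z')\le\tfrac98\cdot\tfrac12\cdot\tfrac87\,\hat L(z)=\tfrac9{14}\hat L(z).$$

The best computed loss never increases, so it is zero after $C(1+\Lambda)$ such successes. ∎

### B.1 Contracting Grammars

*Proof of Theorem 1.* We first extend the grammar to complex arguments. Put $\lambda'=(1+\lambda)/2$. Choose $\delta_1$ and $C_1$ so that the $g_a$ are holomorphic, with $|\partial_ug_a|\le\lambda'$ and $|\partial_xg_a|\le C_1$, on the product of the complex $\delta_1$-neighborhoods of $I$ and $U$. Let $\Omega$ be the neighborhood of $I$ of radius $\delta_2=\min\{\delta_1,(1-\lambda')\delta_1/C_1\}$. For $x\in\Omega$, each $g_a(x,\cdot)$ maps the $\delta_1$-neighborhood of $U$ into itself. So all $f_z$ are holomorphic and uniformly bounded on $\Omega$.

Let $z\ne y$ first differ from $y$ at position $k$. Let $G(x,u)$ be the composition of the $k$ common letters, and put

$$\gamma(x)=\partial_uG(x,u_0),\qquad\gamma_*=\max_I|\gamma|.$$

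Then $|\gamma|\le1$ on $\Omega$. By (A2), $\gamma_*\ge|\gamma(x_*)|\ge e^{-Cd}$.

By (A2) and Grönwall's inequality, $|\partial_ug_a(x,u)|\le e^{C_0|u-u'|}|\partial_ug_a(x,u')|$ on $I\times U$. Multiply these bounds along the chain and use (A1). The mean value theorem then gives

$$c|\gamma(x)|\,|u-u'|\le|G(x,u)-G(x,u')|\le C|\gamma(x)|\,|u-u'|\qquad(x\in I,\ u,u'\in U).\tag{4}$$

Next we find an interval on which $\gamma$ is large. By Bernstein approximation, $\gamma$ is within $\gamma_*/8$ of a polynomial of degree $Cd$ on $I$. By Markov's inequality, there is then an interval $J\subset I$ of length $c/d^2$ on which $|\gamma|\ge\gamma_*/4$.

Put $q=f_{z[k,d)}-f_{y[k,d)}$. By Montel's theorem and (A3), all such differences lie in one compact family of nonzero holomorphic functions on $\Omega$. By the identity theorem, $\max|q|\ge c$ on every closed disc of radius $\delta_2/11$ centered in $I$. Lemma 1 gives $\sup_J|q|\ge d^{-C}$.

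The derivative $q'$ is uniformly bounded on $I$. So if the mesh is a small enough power of $1/d$, some data point in $J$ has $|q|\ge d^{-C}/2$. By (4),

$$L(z)\ge\gamma_*\,d^{-C}/\sqrt n.$$

Let $z'$ copy $y$ on the $W$ positions starting at $k$, or up to the end of the word. By (A1) and (4), $L(z')\le C\gamma_*\lambda^W$. Thus $W=\lceil C\ln(dn)\rceil$ halves the loss. Also $\Lambda\le C(d+\ln n)$, and Lemma 3 completes the proof. ∎

*Verification of example (1).* Take $U=[2,3/(1-R)]$. On $U$, each $\varphi$ satisfies $0<\varphi(u)\le u$, $0<|\varphi'|\le1$ and $|\varphi''|\le|\varphi'|$. This gives invariance of $U$, (A1) with $\lambda=R$, and (A2) with $x_*=R$.

If $z$ begins with the letter $(a,\varphi)$, then $f_z(0)=a$ and $f_z'(0)\in\{\varphi(2),\varphi(3)\}$. The ten numbers $\varphi(2),\varphi(3)$ are distinct. So words with different first letters differ by a fixed amount in value or derivative at $0$. The uniform bound on $\Omega$ used only (A1), so Montel's theorem and the identity theorem now give (A3).

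### B.2 Polynomial Grammars

*Proof of Theorem 2.* Chebyshev's inequality on $[0,0.1]$ and (3) give $L(z)\ge40^{-d}/(2\sqrt n)$ for $z\ne y$. Hence $\Lambda\le Cd$. Since $m\ge0.43$, we have $\Phi\ge c\ln d$. By Lemma 3, it suffices to find a valid $W\le C\Phi$.

If $m\ge\sqrt d$, take $W=d$. Otherwise put $\Gamma=\Phi/m=m\ln(1+d/m^2)$. Then $\Gamma\ge m\ln2$. Considering $m\ge d^{1/4}$ and $m<d^{1/4}$ separately shows that $\Gamma\ge c\ln d$. Put

$$t=1-\min\{R,1/R\},\qquad s=c'm/d.$$

Here $t$ is comparable to $1/m$. We choose the constant $c'$ so small that $s\le\min\{t/22,1/20\}$.

*Case $R<1$.* Write $f_z-f_y=x^kq(x)$ with $q(0)\ne0$. On $J=[R-s,R]$ we have $x^k\ge R^ke^{-Cm}$. Lemma 2(b) gives $\sup_J|q|\ge e^{-C\Gamma}$. Copying $y$ on positions $[k,k+W)$ gives $L(z')\le BdR^{k+W}$.

*Case $R>1$.* Let $k$ be the degree of $f_z-f_y$, and write $f_z-f_y=x^kq(1/x)$. For $1/x\in J=[1/R,1/R+s]$ we have $x^k\ge R^ke^{-Cm}$. Again $\sup_J|q|\ge e^{-C\Gamma}$. Copying $y$ on positions $(k-W,k]$ gives $L(z')\le BdR^{k-W}$.

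In both cases, segments are truncated at the ends of the word. By (3),

$$L(z)\ge\frac{R^ke^{-C\Gamma}}{2\sqrt n},\qquad L(z')\le Bd\,R^ke^{-W/m}.$$

So the loss is halved with $W=\lceil m(C\Gamma+\ln(4Bd\sqrt n))\rceil\le C\Phi$. ∎

## Appendix C. Lower Bounds

### C.1 Two Scales

Let $\delta\le1/100$ be a small constant, fixed in Lemma 5. Put

$$\kappa=\sqrt\delta/2,\qquad D=\lfloor\kappa^2\Psi\rfloor,\qquad w=\lfloor\delta D\rfloor,$$

$$\xi=e^{-\sqrt D/240},\qquad\eta=\xi^2,\qquad\tau=\xi^4.$$

Then $|\ln R|\le\kappa/\sqrt D$ and $\kappa\le1/20$. The hypothesis $\Psi\ge C\ln^2d$ lets us assume that $D/\ln^2d$ is as large as we need. Let $H$ be the set of positions $k$ with $D/2\le k<D$.

**Lemma 4 (Cells).** *The set $A^d$ can be partitioned into at most $K^{d-|H|+D/4}$ cells such that any two words $y,y'$ in a cell agree outside $H$ and satisfy $\|f_y-f_{y'}\|\le\tau$.*

*Proof.* It suffices to divide the polynomials $h=\sum_{k\in H}a_kx^k$, $a_k\in A$, into $K^{D/4}$ classes of diameter $\tau$. Put $V=\sqrt D/20$ and $s_0=V/D$. Every nonzero $x\in I$ has the form $\pm e^{-s}$ with $s\ge-s_0$.

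For $s\ge s_0$, we have $|h|\le BDe^{-V/2}$. For $|s|\le s_0$,

$$h(\pm e^{-s})=\sum_{l\ge0}h_l^\pm(s/s_0)^l,\qquad|h_l^\pm|\le BD\,V^l/l!.$$

With $l_0=\lceil10V\rceil$, we have $\sum_{l\ge l_0}V^l/l!\le e^{-2l_0+e^2V}\le e^{-V}$.

Classify $h$ by the integers $\lfloor e^Vh_l^\pm\rfloor$ for $l<l_0$. There are at most $22V$ of them, and each takes at most $e^{3V}$ values. So there are at most $e^{66V^2}\le2^{D/4}$ classes. Two members of a class differ on $I$ by at most

$$\max\{2BDe^{-V/2},\ (l_0+2BD)e^{-V}\}\le e^{-V/3}=\tau.\qquad∎$$

**Lemma 5 (Visible Edits).** *For small enough $\delta=\delta(A)$, the following holds. Let $F\ne0$ have degree less than $d$, integer coefficients bounded by $B$, and lowest term of degree $k$. Suppose that either*

*(a) $k<w$, or*

*(b) $k<2D$ and $\deg F<k+w$.*

*Then $\sup_I|F|\ge4\sqrt n\,\xi$, and hence $\|F\|\ge2\xi>4\eta$.*

*Proof.* Write $F=x^kq$ and put $t=1/\sqrt w$. Recall that $R\ge1-\kappa/\sqrt D$.

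In case (a), the interval $J=[1-t-t/22,\,1-t]$ lies in $I$. On it, $x^k\ge e^{-4\sqrt w}$. Lemma 2(b) gives $\sup_I|F|\ge e^{-C\sqrt w}$.

In case (b), put $s=\sqrt w/D\ge\kappa/\sqrt D$ and $J=[1-2s,1-s]\subset I$. On $J$ we have $x^k\ge e^{-8\sqrt w}$. Apply Lemma 1 to $q$ with $x_0=1$ and $\rho=2t$. Since $\deg q<w$, we may take $M=Bwe^{22\sqrt w}$. By Lemma 2(a), we may take $\mu=e^{-C\sqrt w}$. Since $|J|/(10\rho)=w/(20D)$,

$$\sup_I|F|\ge\exp\bigl(-C\sqrt w\,\ln(20D/w)\bigr).$$

As $\sqrt\delta\ln(1/\delta)\to0$, both bounds are at least $\xi^{1/2}$ for small $\delta$. Finally, $\xi^{1/2}\ge4\sqrt n\,\xi$ because $n\le d^{10}$ and $D/\ln^2d$ is large. The bound on $\|F\|$ follows from (3). ∎

### C.2 Polynomial Grammars

*Proof of Theorem 3.* Choose a representative $y^\circ$ in each cell. Let $L^\circ,\sigma^\circ,r^\circ$ be the loss, standard deviation and reward for the representative of the cell of $y$. Then $|L-L^\circ|\le\tau$ and $|\sigma-\sigma^\circ|\le\tau$.

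Call a cell *regular* if one of its common letters $y_1,\dots,y_{w-1}$ is nonzero. The target lies in an irregular cell with probability at most $K^{1-w}$. There we use exact values in part (i), and we count the run as a success.

In a regular cell, Lemma 5(a) applies to $f_y-f_y(0)$. So $f_y$ is at distance at least $2\sqrt n\,\xi$ from every constant in the supremum norm on $I$, and (3) gives $\sigma\ge\xi$. It follows that $|r-r^\circ|\le2\tau/\xi$.

**Step 1: The errors.** For part (i), define

$$(\hat L(z),\hat r(z))=\begin{cases}\bigl(L^\circ(z),\ r^\circ(z)\bigr),&L^\circ(z)\ge\eta,\\[2pt]\bigl(L(z)\,\eta/(\eta+\tau),\ 1\bigr),&L^\circ(z)<\eta.\end{cases}$$

The relative error in the loss is at most $2\xi^2$, and the error in the reward is at most $2\xi$. These errors are admissible when $b\le c\sqrt\Psi$.

Call $z$ *deep* if $\hat L(z)<\eta$, and *near* if $L^\circ(z)<2\eta$. Under any admissible errors, the target is deep and every deep word is near. With the errors just defined, $z$ is deep exactly when $L^\circ(z)<\eta$.

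Any two near words are at distance less than $4\eta$. By Lemma 5(a), all near words therefore begin with $\pi=y^\circ[0,w)$.

**Step 2: The first $N$ deep words depend only on the cell.** Call the first $N$ distinct deep words that are evaluated the *seeds*. There may be fewer than $N$.

As long as at most $N$ deep words have been evaluated, each queue contains all evaluated deep words that extend its node. Its remaining places are filled in the order of $L^\circ$. So the queues, as sets, depend on $y$ only through its cell, and so do the displayed rewards. Once the randomness of the algorithm and the controller is fixed, the seeds are a function of the cell.

**Step 3: Three rare events.** The following bounds hold for each iteration, conditionally on $y$ and the past.

- **(E1)** A jump occurs at depth greater than $w$. This has probability at most $d\zeta^w$.
- **(E2)** The word evaluated in line 4 begins with $\pi$. Every letter, except the one added by expansion, misses its prescribed value with conditional probability at least $\epsilon/2$. So this has probability at most $(1-\epsilon/2)^{w-1}$.
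- **(E3)** A mutation on a segment $[i,j)$ with $i<D$ and $j-i>w$ produces a near word. Condition on the redrawn letters outside $[i,i+w)$. By Lemma 5(b), at most one filling of $[i,i+w)$ is near. There are at most $d$ jumps in an iteration, so this has probability at most $dK^{-w}$.

Assume that none of these events occurs, and consider a deep word $z$ evaluated after the $N$-th seed. By (E1) and (E2), it comes from a jump at a node $v$ with $|v|\le w$. Since $z$ extends $v$, the node $v$ is a prefix of $\pi$. All $N$ seeds extend $v$, so $\mathcal Q(v)$ contains only deep words. The parents of $z$ are therefore deep.

Suppose that $z$ comes from a mutation. If the segment starts at or after $D$, the first $D$ letters are unchanged. Otherwise the segment has length at most $w$ by (E3), and Lemma 5(b) forces $z$ to equal its parent.

Suppose that $z=u[0,i)\,u'[i,d)$. If $i\ge D$, then $z$ has the same first $D$ letters as $u$. Otherwise write $S_l(u)=\sum_{k<l}u_kx^k$ for the partial sums. Then

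$$\|S_i(u)-S_i(u')\|=\|f_z-f_{u'}\|<4\eta.\tag{5}$$

**Step 4: Crossover reaches few prefixes.** Let $P_0\subset A^D$ consist of the length-$D$ prefixes of the seeds. Obtain $P_{g+1}$ from $P_g$ by adding all words $u[0,i)\,u'[i,D)$ with $u,u'\in P_g$ and $\|S_i(u)-S_i(u')\|<4\eta$. Put $P_\infty=\bigcup_gP_g$. This set is determined by the seeds. By Step 3 and (5), it contains the length-$D$ prefix of every deep word evaluated.

We claim that for each $z\in P_g$ and each $l\le D$, some seed $a$ satisfies

$$\|S_l(z)-S_l(a)\|\le4\eta g.\tag{6}$$

Indeed, for $z=u[0,i)\,u'[i,D)$ we have $S_l(z)=S_l(u)$ when $l\le i$. When $l>i$, we have $S_l(z)=S_l(u')+S_i(u)-S_i(u')$. So (6) follows by induction on $g$.

Split $[0,D)$ into $h=\lceil D/w\rceil$ blocks of length at most $w$. The number $h$ is bounded by a constant. Label each $z\in P_g$ by $h$ seeds, one satisfying (6) at the right end of each block.

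If two words have the same labels, their difference restricted to any one block has norm at most $16\eta g$. For $g<1/(8\xi)$ this is less than $2\xi$, so the words are equal by Lemma 5(b). Hence

$$|P_g|\le N^h\qquad\text{for all }g<1/(8\xi).$$

The hypothesis on $N$ gives $N^h<1/(8\xi)$. The sets $P_g$ grow strictly until they stabilize, so they stabilize before step $N^h$. Therefore $|P_\infty|\le N^h$.

**Step 5: Counting.** A word in a given cell is determined by its first $D$ letters. With the randomness fixed, each cell thus contains at most $N^h$ targets whose prefix lies in $P_\infty$. By Lemma 4 and $|H|\ge D/2-1$, these form a fraction at most $N^hK^{1-D/4}$ of all targets. For any number $t$ of iterations,

$$P(T\le t)\le K^{1-w}+t\Bigl(d\zeta^w+(1-\epsilon/2)^{w-1}+dK^{-w}\Bigr)+N^hK^{1-D/4}.\tag{7}$$

Both $w$ and $D$ are at least constant multiples of $\Psi$, while $\ln d$ and $\ln N$ are $O(\sqrt\Psi)$. This proves (i).

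**Step 6: Random errors.** Only Step 2 used the particular errors of part (i). Consider a reference run with target $y^\circ$ and random errors. Its law depends only on the cell. We couple it to the true run, one newly evaluated word at a time, up to the $N$-th seed.

If $L^\circ(z)<\eta/2$, the word is deep in both runs, and its exact computed loss does not affect the queues as sets. Otherwise the two laws of $\hat L(z)$ are at total variation distance at most $C2^b\tau/\eta$. For every word, the two laws of $\hat r(z)$ are at distance at most $C2^b\tau/\xi$.

An iteration evaluates at most $d+1$ words. So the two runs have the same seeds in their first $t$ iterations, except with probability $Cdt\,2^b\xi^2$. Steps 3–5, applied to the reference seeds, give (7) with this term added. Taking $t=e^{c\sqrt\Psi}$ proves (ii). ∎

### C.3 Sums of Analytic Terms

*Proof of Theorem 4.* We use the following entropy bound [18]. The functions holomorphic and bounded by $1$ on a fixed neighborhood of a box in $\mathbb R^\nu$ can be covered by $\exp(C\ln^{\nu+1}(1/s))$ balls of radius $s\le1/2$, in the supremum norm on the box.

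Put $\tau=\exp(-c_1k^{1/(\nu+1)})$ and $\eta=\sqrt\tau$. Sums of $k$ terms are bounded by $k$. So for small $c_1$ and large $k$, the target tuples split into at most $2^{k/2}$ cells whose sums have diameter at most $\tau$. Define $L^\circ$ and $\hat L$ as in Step 1 above, and display $L^\circ$ to the controller. These errors are admissible for $b\le ck^{1/(\nu+1)}$.

As in Step 2, once the randomness is fixed, the first $N$ deep candidates depend only on the cell. Together they contain at most $Nk$ terms. Afterwards, every queue member is deep.

Recombination creates no new term. If replacing one term gives a deep offspring, the new term is within $2\eta$ of the old one. So after $t$ steps, every term of every deep candidate is within $2\eta t$ of a seed term.

For $t\le\theta\exp(ck^{1/(\nu+1)})$ with $c<c_1/2$ and $k$ large, we have $2\eta t<\theta/2$. Each seed term then accounts for at most one element of $\mathcal D$. The target is deep, so at most $(Nk)^k$ target tuples in each cell can be recovered. The success probability is therefore at most

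$$2^{k/2}\Bigl(\frac{Nk}{|\mathcal D|}\Bigr)^k\le2^{-k/2}.\qquad∎$$
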